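# A SHORT PROOF OF THE CIESIELSKI–ZIELIŃSKI THEOREM ON ESTIMATION WITH PRESCRIBED ACCURACY

Claude

*Autonomous unpublished manuscript*

*Abstract.* The Dvoretzky–Kiefer–Wolfowitz type inequality of Ciesielski and Zieliński for a polynomial estimator of a distribution function $F$ on $[0,1]$ with $\|F''\|_2\le M$ is given a short self-contained proof. Neither Legendre expansions nor Massart's theorem are used, and the bound on the bias improves from order $m^{-1/4}$ to order $m^{-3/4}$, where $m+1$ is the degree. Together with Massart's theorem, the same method proves their result for spline estimators on generalized Hölder classes.

*Key words and phrases*: distribution estimation, Dvoretzky–Kiefer–Wolfowitz inequality, Bernstein–Durrmeyer operators, B-splines, order statistics.

**1. Introduction.** Let $\mathcal F$ be the set of continuous distribution functions on $\mathbb R$, and let $\mathcal F[0,1]$ consist of those concentrated on $[0,1]$. For independent observations $X_1,\dots,X_n$ from $F\in\mathcal F$ put

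$$F_n(x)=\frac1n\,\#\{j: X_j\le x\}. \tag{1.1}$$

Massart [9] proved the sharp Dvoretzky–Kiefer–Wolfowitz (DKW) inequality

$$P\{\|F_n-F\|_\infty>\varepsilon\}\le 2e^{-2n\varepsilon^2}\quad\text{for } \varepsilon>0,\ F\in\mathcal F. \tag{1.2}$$

Ciesielski and Zieliński [5] studied what remains of (1.2) when $F_n$ is smoothed. Their main result, [5, Theorem 4.2], concerns Ciesielski's polynomial estimator $F_{m,n}$ from [3]. It says that $P\{\|F_{m,n}-F\|_\infty>\varepsilon\}<\eta$ whenever

$$\frac{2M}{m^{1/4}}<\varepsilon\quad\text{and}\quad 2\exp\Big(-2\,\frac{nM^2}{m^{1/2}}\Big)<\eta, \tag{1.3}$$

provided that $F\in\mathcal F[0,1]$ has a density $f$ that is absolutely continuous on $[0,1]$, with $\|f'\|_2\le M$. This is the hypothesis used in their proof. In [5, (4.8)] it is printed as $\|f'\|_2^2\le M$. We treat that version too, under the condition $m\ge 1/M$, and show that without an additional condition (1.3) is not sufficient for it.

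The proof in [5] diagonalizes the Durrmeyer kernel in the Legendre basis, estimates the eigenvalues and the norms of the integrated Legendre polynomials, and splits the resulting series. It then invokes a separate contraction property and (1.2). We use instead the identity

$$F_{m,n}(x)=E\,F_n(Z),$$

where $Z$ is a uniform order statistic with a binomial index and the sample is held fixed. Since $EZ=x$, Taylor's formula bounds the bias. The bound is so much smaller than required that (1.2) can be replaced by a weaker inequality, which is proved in a few lines.

The ingredients have the following sources. The smoothing operator turns out to be the genuine Bernstein–Durrmeyer operator of Chen and of Goodman and Sharma [7]. Its moments are well known (see [8, (2.13)]), as is its factorization into a Bernstein and a beta operator (see [6]). Bernstein polynomials with uniform order statistics as nodes are studied in [2]. The general scheme of writing an estimator as $E\,F_n(Z)$ is that of Adell, Alcalá and Sangüesa [1]. They apply it to the ordinary Bernstein estimator, quoting (1.2) and direct approximation theorems; see also Popiński [10] for that estimator. The martingale of Section 3 is taken from Reeve's proof of (1.2) in [11]. What we add is the application to the estimators of [5], and the observation that one explicit value of Reeve's parameter is then good enough. This removes his minimax lemma and the subsequent entropy estimates.

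Section 2 contains the approximation estimates and Section 3 the inequality for $F_n$. The main theorem is deduced in Section 4. It depends only on Proposition 2.1, Theorem 2.2 and Proposition 3.1. Section 4 also has a two-line proof of the negative result [5, Theorem 4.1]. Section 5 gives the companion result for splines, [5, Theorem 5.1], and is the only place where (1.2) is used.

**2. Preliminaries on the smoothing operators.** For an integer $m\ge1$ and $i=0,\dots,m$ let

$$N_{i,m}(x)=\binom mi x^i(1-x)^{m-i},\qquad M_{i,m}=(m+1)N_{i,m}.$$

If $G$ is the distribution function of a probability on $(0,1]$, the operator of [3, 5] is given by

$$T_mG(x)=\sum_{i=0}^m\int N_{i,m}\,dG\ \int_0^xM_{i,m}(z)\,dz,\qquad 0\le x\le1. \tag{2.1}$$

In statements about $T_m$ all norms are taken over $[0,1]$.

Fix $x\in[0,1]$. Let $U_{1:m}\le\dots\le U_{m:m}$ be the order statistics of $m$ independent uniform variables on $[0,1]$, and put $U_{0:m}=0$, $U_{m+1:m}=1$. Let $K$ be independent of them and binomial with parameters $(m+1,x)$. Define $Z=U_{K:m}$.

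PROPOSITION 2.1. *For every $G$ as above,*

$$T_mG(x)=E\,G(Z),\qquad EZ=x,\qquad E(Z-x)^2=\frac{2x(1-x)}{m+2}\le\frac1{2m}. \tag{2.2}$$

*Proof.* For $y\in(0,1]$ let $J$ count those of the $m$ uniform variables that are smaller than $y$. Then $P\{J=i\}=N_{i,m}(y)$, and $y\le Z$ exactly when $J<K$. Moreover $P\{K>i\}=\int_0^xM_{i,m}$, because both sides vanish at $x=0$ and the derivative of $\sum_{j>i}N_{j,m+1}$ telescopes to $M_{i,m}$. Hence

$$P\{y\le Z\}=\sum_{i=0}^mN_{i,m}(y)\int_0^xM_{i,m}(z)\,dz,$$

and integration against $dG(y)$ gives the first formula.

The moments of the beta distribution give

$$E(Z\mid K)=\frac K{m+1},\qquad E(Z^2\mid K)=\frac{K(K+1)}{(m+1)(m+2)},$$

and these hold also for $K=0$ and $K=m+1$. Thus $EZ=x$ and $EZ^2=(mx^2+2x)/(m+2)$. ∎

THEOREM 2.2. *Let $F\in\mathcal F[0,1]$ have a density $f$ that is absolutely continuous on $[0,1]$, with $f'\in L^2[0,1]$. Then for every $G$ as above and every $m\ge1$,*

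$$\|T_mG-F\|_\infty\le\|G-F\|_\infty+\frac{\|f'\|_2}{2m^{3/4}}. \tag{2.3}$$

*Proof.* By the Schwarz inequality, $|f(u)-f(x)|\le\|f'\|_2|u-x|^{1/2}$. Integrating from $x$ to $Z$ gives

$$|F(Z)-F(x)-f(x)(Z-x)|\le\tfrac23\|f'\|_2\,|Z-x|^{3/2}.$$

The linear term has mean zero. By (2.2) and Jensen's inequality,

$$|E\,F(Z)-F(x)|\le\tfrac23\|f'\|_2\,(2m)^{-3/4}\le\frac{\|f'\|_2}{2m^{3/4}}.$$

Finally, $|T_mG(x)-E\,F(Z)|=|E\,(G-F)(Z)|\le\|G-F\|_\infty$. ∎

The rest of this section concerns splines and is needed only in Section 5. Let $B^{(1)}=1_{[0,1)}$ and $B^{(r)}=B^{(r-1)}*B^{(1)}$. Thus the cardinal B-spline $B^{(r)}$ is the density of a sum of $r$ independent uniform variables on $[0,1]$. Let $1\le k\le r$ be integers with $r-k=2\nu$ even, and let $h>0$. For a distribution function $G$ on $\mathbb R$, the operator of [4, 5] is

$$T_h^{(k,r)}G(x)=\sum_{i\in\mathbb Z}\int B^{(k)}\Big(\frac yh-i-\nu\Big)\,dG(y)\int_{-\infty}^{x/h-i}B^{(r)}(z)\,dz. \tag{2.4}$$

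Write $\Delta_tF(x)=F(x+t)-F(x)$ and $\omega_j(F;\delta)=\sup_{|t|\le\delta}\|\Delta_t^jF\|_\infty$. For continuous $F$ the supremum over $|t|<\delta$ is the same.

THEOREM 2.3. *Let $k,r,h$ be as above and put $p=(r+k)/2$. For every $F\in\mathcal F$ and every distribution function $G$,*

$$\|T_h^{(k,r)}G-F\|_\infty\le\|G-F\|_\infty+\min\{\omega_1(F;ph),\ 2p^2\omega_2(F;h)\}. \tag{2.5}$$

*Proof.* By scaling we may take $h=1$. Fix $x$. Let $S$ and $S'$ be independent sums of $r$ and of $k-1$ independent uniform variables on $[0,1]$, and put

$$K=\lfloor x-S\rfloor,\qquad Z=K+\nu+1+S'.$$

For $y\in\mathbb R$ let $J=\lfloor y-S'\rfloor-\nu$. Then

$$P\{J=i\}=B^{(k)}(y-i-\nu),\qquad P\{K\ge i\}=\int_{-\infty}^{x-i}B^{(r)}(z)\,dz,$$

and $y<Z$ exactly when $J\le K$. Integration against $dG(y)$ gives $T_1^{(k,r)}G(x)=E\,G(Z-)$. Since $F$ is continuous, this differs from $E\,F(Z)$ by at most $\|G-F\|_\infty$.

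The fractional part $\theta$ of $x-S$ is uniform on $[0,1)$, and $Z-x=\nu+1-\theta+S'-S$. Hence $EZ=x$ and $|Z-x|\le p$. In particular $|E\,F(Z)-F(x)|\le\omega_1(F;p)$.

For the second bound we use a classical argument on linear interpolation (cf. [12]). Subtract from $F$ an affine function so that the difference $g$ vanishes at $x\pm p$. Let $z$ maximize $|g|$ on $[x-p,x+p]$, and let $s\le p$ be its distance to the nearer endpoint. Both points $z\pm s$ lie in the interval and one of them is a zero of $g$, so

$$2|g(z)|\le|\Delta_s^2F(z-s)|+|g(z)|.$$

Since $EZ=x$, it follows that

$$|E\,F(Z)-F(x)|=|E\,g(Z)-g(x)|\le2\omega_2(F;p)\le2p^2\omega_2(F;1).$$

The last step holds because $p$ is an integer and $\Delta_{pt}$ is a sum of $p$ translates of $\Delta_t$. ∎

**3. An elementary inequality for $F_n$.** The following weak form of (1.2) is all that the main theorem requires.

PROPOSITION 3.1. *For $F\in\mathcal F$, $n\ge1$ and $\delta>0$,*

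$$P\{\|F_n-F\|_\infty>3\delta/2\}\le2e^{-2n\delta^2}. \tag{3.1}$$

*Proof.* Put $t=3\delta/2$. We may assume that $t\le1$. Almost surely $F_n$ vanishes wherever $F$ does. For $x$ with $F(x)>0$ define, following [11],

$$Y_x=\Big(1+\frac{2t}{F(x)}\Big)^{nF_n(x)}.$$

Let $x<x'$. Given the values of $F_n$ on $[x',\infty)$, the count $nF_n(x)$ is binomial with parameters $(nF_n(x'),F(x)/F(x'))$. A binomial variable $\xi$ with parameters $(N,q)$ satisfies $E(1+s)^\xi=(1+qs)^N$. Hence $Y_x$ is a martingale as $x$ decreases, and $EY_x=(1+2t)^n$.

If $u=F(x)>0$ and $F_n(x)>u+t$, then by the convexity of $1/s$,

$$\log Y_x\ge n(u+t)\int_u^{u+2t}\frac{ds}s\ge2nt.$$

By right continuity it suffices to consider rational $x$. Doob's maximal inequality, applied on finite sets increasing to the set of these $x$, gives

$$P\{\sup_x\,(F_n(x)-F(x))>t\}\le(1+2t)^ne^{-2nt}.$$

The right-hand side is at most $e^{-2n\delta^2}$, because

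$$2t-\log(1+2t)=t^2\int_0^2\frac{s\,ds}{1+ts}\ge(2-\log3)\,t^2\ge\tfrac89t^2=2\delta^2.$$

The same bound for the sample $-X_1,\dots,-X_n$ controls $\sup_x(F(x)-F_n(x))$. ∎

**4. The polynomial estimator on $[0,1]$.** For $F\in\mathcal F[0,1]$ the sample lies in $(0,1]$ almost surely, and the estimator is

$$F_{m,n}=T_mF_n. \tag{4.1}$$

Some restriction on $F$ is unavoidable, as the following stronger form of [5, Theorem 4.1] shows.

THEOREM 4.1. *For all $m,n\ge1$ and $0<\varepsilon<1$ there is $F\in\mathcal F[0,1]$ with $P\{\|F_{m,n}-F\|_\infty>\varepsilon\}=1$.*

*Proof.* Since $M_{i,m}\le m+1$ and $\sum_iN_{i,m}=1$, we have $F_{m,n}(a)\le(m+1)a$. Take $F$ uniform on $[0,a]$, where $(m+1)a<1-\varepsilon$. ∎

Let $V_L$ be the class of those $F\in\mathcal F[0,1]$ whose density $f$ is absolutely continuous on $[0,1]$ and satisfies $\|f'\|_2\le L$. We come to the main theorem.

THEOREM 4.2. *Let $M,\varepsilon,\eta>0$, and let the positive integers $m,n$ satisfy*

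$$\frac{2M}{m^{1/4}}<\varepsilon\quad\textit{and}\quad 2\exp\Big(-2\,\frac{nM^2}{m^{1/2}}\Big)<\eta. \tag{4.2}$$

*Then*

$$P\{\|F_{m,n}-F\|_\infty>\varepsilon\}<\eta \tag{4.3}$$

*for all $F\in V_{M\sqrt m}$. In particular, (4.3) holds on $V_M$, and if $m\ge1/M$ it holds on $V_{\sqrt M}$.*

*Proof.* Put $\delta=M/m^{1/4}$, so that $\varepsilon>2\delta$. For $F\in V_{M\sqrt m}$, Theorem 2.2 gives $\|F_{m,n}-F\|_\infty\le\|F_n-F\|_\infty+\delta/2$. By Proposition 3.1,

$$P\{\|F_{m,n}-F\|_\infty>\varepsilon\}\le P\{\|F_n-F\|_\infty>3\delta/2\}\le2e^{-2n\delta^2}<\eta.\qquad∎$$

REMARK 4.3. The proof in [5] concerns $V_M$, while the class printed in [5, (4.8)] is $V_{\sqrt M}$. Theorem 4.2 supplies explicit $m$ and $n$ for both classes and every $M>0$. The condition $m\ge1/M$ is automatic for $M\ge1$, but for small $M$ it cannot simply be omitted. Take

$$m=2,\quad M=10^{-4},\quad\varepsilon=2\cdot10^{-4},\quad\eta=\tfrac12,\quad F(x)=x+\frac{x^2-x}{200}.$$

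Then $\int_0^1|f'|^2=M$, and (4.2) holds for all large $n$. By the law of large numbers and (2.2), almost surely

$$F_{2,n}(\tfrac12)-F(\tfrac12)\to T_2F(\tfrac12)-F(\tfrac12)=\frac1{1600}>\varepsilon.$$

So the probability in (4.3) tends to $1$.

REMARK 4.4. The same proof with $\delta=\varepsilon/2$ gives (4.3) on $V_M$ as soon as

$$m\ge(2M/\varepsilon)^{4/3}\quad\text{and}\quad2\exp(-n\varepsilon^2/2)<\eta.$$

For $M=1$ and $\varepsilon=0.1$ one may take $m=55$, whereas (1.3) asks for $m>160\,000$.

**5. The spline estimator with equally spaced knots.** Let $1\le k\le r$ with $r-k$ even, and put $F_{h,n}=T_h^{(k,r)}F_n$. Let $\omega$ be a nonnegative function with $\omega(h)\to0$ as $h\to0_+$, for instance a modulus of smoothness. The generalized Hölder classes of [5] are

$$H^{(k,r)}_{\omega,1}=\Big\{F\in\mathcal F:\ \omega_1\Big(F;\frac{r+k}2h\Big)\le\omega(h)\text{ for all }h>0\Big\},$$

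$$H^{(k,r)}_{\omega,2}=\{F\in\mathcal F:\ 2(4+(r+k)^2)\,\omega_2(F;h)\le\omega(h)\text{ for all }h>0\}.$$

THEOREM 5.1. *Let $\varepsilon,\eta>0$, and choose $h>0$ and $n\ge1$ with $\omega(h)<\varepsilon/2$ and $2\exp(-n\varepsilon^2/2)<\eta$. Then*

$$P\{\|F_{h,n}-F\|_\infty>\varepsilon\}<\eta\quad\textit{for all }F\in H^{(k,r)}_{\omega,1}\cup H^{(k,r)}_{\omega,2}. \tag{5.1}$$

*Proof.* On either class the minimum in (2.5) is at most $\omega(h)<\varepsilon/2$. The event in (5.1) therefore implies $\|F_n-F\|_\infty>\varepsilon/2$, and (1.2) applies. ∎
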